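# Signs Suffice: Correcting Meta-Analyses for Publication Bias and Optional Stopping Without Modeling Selection on Magnitudes or Standard Errors

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Theoretical results
   - 1.1. Identification from signs
   - 1.2. A finite-sample confidence interval
   - 1.3. Root-$k$ convergence of the corrected estimate
   - 1.4. The worst-case rate
   - 1.5. Two conditions that cannot be dropped
2. Scope of the results

## 1. Theoretical results

Mathur & VanderWeele (2020) correct a meta-analysis for publication bias by inverse-probability weighting. The analyst must supply the ratio $\eta$ by which affirmative (significant and positive) studies are favored. Any further selection may depend only on the standard error.

We remove both restrictions. The ratio $\eta$ may be unknown, and further selection may depend in any way on the absolute estimate and the standard error jointly. Studies may also be stopped by unknown data-dependent rules that treat the two directions alike. The method conditions on absolute estimates and standard errors, and models only the *signs*. With normal sampling errors and protocols chosen independently of the true effects, we prove the following for $k$ studies.

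- The signs identify the mean effect $\mu$. They identify the whole effect distribution unless it is symmetric about zero (Theorem 1.1).
- Over a nonparametric class that includes normal random effects, they give a confidence interval that is valid for every $k$ (Theorem 1.2).
- If $\mu\ne0$ and large estimates of either sign have a chance of publication bounded away from zero, this interval has length $\mathcal O_p(k^{-1/2})$, the same order as with no selection at all (Theorem 1.3, the main result).
- The worst-case rate is $k^{-1/2}\exp\{\Theta(\log k/\log\log k)\}$, and the nonsignificant studies alone attain it (Theorem 1.4).

### 1.1. Identification from signs

We begin with the model. Lemma 1.1 then shows that sign-blind selection and stopping cancel from the law of the sign, and Lemma 1.2 gives the differential identity used to invert that law. Theorem 1.1 combines them.

**Notation and assumptions.** Underlying studies, marked by asterisks, are independent and identically distributed. A study has true effect $\theta^*\sim G$ and observes $Z(n)=\theta^*n+W(n)$, where $n$ is the information collected and $W$ is a standard Brownian motion. It stops at $N^*>0$ and reports
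$$\widehat\theta^*=Z(N^*)/N^*,\qquad (\sigma^*)^2=1/N^*.$$
A fixed $N^*$ gives the usual random-effects model. A variable $U^*$ represents the study's protocol and any external randomness. The study is published if it stops and two indicators, $F^*$ and $D^*$, both equal 1. We assume that:

**(B1)** $\theta^*$, $U^*$ and $W$ are independent.

**(B2)** Given $U^*$, $N^*$ is a stopping time for $Z$, and $F^*$ is a function of the path up to $N^*$. Neither changes when $Z$ is replaced by $-Z$.

**(B3)** $P(D^*=1\mid\theta^*,U^*,W)=\pi(\widehat\theta^*,(\sigma^*)^2)$, where, for unknown positive functions $d$ and $e$,
$$\pi(y,t)=d(y/\sqrt t)\,e(y)\,\pi(-y,t),\qquad y>0.$$

Assumption (B2) allows any selection on $(|\widehat\theta^*|,\sigma^*)$. It also allows an investigator to add data until the two-tailed $p$-value falls below 0.05, which makes $\sigma^*$ depend on $\theta^*$. Assumption (B3) allows the preference for one direction to vary with both the $p$-value and the size of the estimate. One-tailed selection corresponds to $e=1$ and $d(z)=\eta^{\mathbb 1\{z>z_0\}}$, with $z_0=\Phi^{-1}(0.975)$.

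Let $\varphi_t$ be the $N(0,t)$ density. For the true distribution $G$ and a candidate $H$, with means $\mu$ and $\mu_H$, put
$$u(y,t)=\int\varphi_t(y-\theta)\,G(d\theta),\qquad v(y,t)=\int\varphi_t(y-\theta)\,H(d\theta).$$
These *heat flows* solve $f_t=\frac12f_{yy}$ and are holomorphic for $y\in\mathbb C$, $\operatorname{Re}t>0$. Write $\bar f(y,t)=f(-y,t)$, with derivatives taken after reflection. The positive constants $c$ and $C$ may change from line to line.

**Lemma 1.1** (Law of the sign). *Among published studies with $|\widehat\theta|=y>0$ and $\sigma^2=t$, the odds of a positive estimate are*
$$d(y/\sqrt t)\,e(y)\,u(y,t)/\bar u(y,t).\tag{1.1}$$

*Proof.* By Wald's likelihood-ratio identity (Siegmund, 1985), on $\{N^*<\infty\}$ the law of $U^*$ and the stopped path under drift $\theta$ has density $\exp\{\theta Z(N^*)-\theta^2N^*/2\}$ with respect to its law under drift 0. When the report is $(y,t)$, this density equals $\varphi_t(y-\theta)/\varphi_t(y)$.

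Let $\nu$ be the law of the report on $\{N^*<\infty,F^*=1\}$ under drift 0. By (B2), $\nu$ is invariant under $y\mapsto-y$. By (B1) and (B3), the published law is proportional to $\pi u\varphi_t^{-1}\,d\nu$. Comparing $y$ with $-y$ gives (1.1). □

**Lemma 1.2** (Reflection identity). *If $\rho$ solves the heat equation and $R=\bar u/u$, then*
$$\left(\partial_t-\tfrac12\partial_y^2\right)(\rho R-\bar\rho)=-u\,R_y\,(\rho/u)_y.$$

*Proof.* Both $u$ and $Ru$ solve the heat equation, so $R_t-\frac12R_{yy}=(u_y/u)R_y$. Since $\rho$ and $\bar\rho$ also solve it, the left side equals $\rho(u_y/u)R_y-\rho_yR_y$. □

**Theorem 1.1** (Identification). *Assume (B1)–(B3), with $G$ unrestricted. Suppose that, on some nonempty open set, Lebesgue measure is absolutely continuous with respect to the published law of $(|\widehat\theta|,\sigma^2)$. If a second specification, with effect distribution $H$, gives the same conditional law of the sign there, then either $H=G$ or both are symmetric about zero. In particular, the mean is identified whenever it exists.*

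*Proof.* Regard $\Psi=\log(u/\bar u)-\log(v/\bar v)$ as a real-analytic function of $(z,y)\in(0,\infty)^2$, where $z=y/\sqrt t$. By Lemma 1.1, it is a function of $z$ plus a function of $y$ almost everywhere on an open set. By Fubini's theorem and analyticity,
$$\Psi(z,y)-\Psi(z',y)-\Psi(z,y')+\Psi(z',y')=0$$
for all positive arguments.

We have $\sqrt t\,u(\pm y,t)=\int\varphi_1(\pm z-\theta z/y)\,G(d\theta)$, and likewise for $v$. By dominated convergence, $\Psi\to0$ as $z\to0$ with $y$ fixed, and as $y\to\infty$ with $z$ fixed. Letting $z'\to0$ and then $y'\to\infty$ gives $\Psi\equiv0$, that is, $vR=\bar v$.

Lemma 1.2 now gives $R_y\,(v/u)_y\equiv0$, so one of these analytic factors vanishes identically. If $R_y\equiv0$, then $R\equiv R(0,t)=1$, and $G$ and $H$ are symmetric. Otherwise the densities $v(\cdot,t)$ and $u(\cdot,t)$ are proportional, hence equal, so $H=G$. □

The exception is real. Suppose sample sizes are fixed and $G,H$ are symmetric with $G\le2H$. Then $H$, with the additional sign-blind publication probability $u/(2v)$, produces the same published law as $G$.

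The closest earlier result is that of Andrews & Kasy (2019), from whom we take the idea of comparing different standard errors. They identify $G$, symmetric or not, when $\theta^*$ is independent of $\sigma^*$ and the publication probability factors as $p(z)q(\sigma)$. Theorem 1.1 allows an additional unknown function of two variables, as well as optional stopping. Copas & Malley (2008) test for an effect under unspecified selection on the $p$-value. For a single drift and a symmetric boundary, the odds in Lemma 1.1 are classical and underlie Fudenberg et al. (2020).

### 1.2. A finite-sample confidence interval

We next define an estimator and an interval. Lemma 1.3 bounds their sampling error in a weak norm, and Theorem 1.2 gives coverage.

Fix $M>0$ and $T\ge0$. From now on, $G$ belongs to
$$\mathcal G=\{G_0*N(0,\tau^2):\ G_0\text{ any distribution on }[-M,M],\ 0\le\tau\le T\}.$$
Write $H=H_0*N(0,\tau'^2)$ for a candidate in $\mathcal G$. Then $u=\varphi_{t+\tau^2}L$, where
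$$L(y,t)=\int\exp\left\{\frac{y\theta-\theta^2/2}{t+\tau^2}\right\}G_0(d\theta).\tag{1.2}$$
Define $L_H$ in the same way.

Fix $I=[t_0,t_1]$ with $0<t_0<t_1$, and a region $\mathcal R\subset(0,\infty)\times I$. A published study is *retained* if $X=(|\widehat\theta|,\sigma^2)\in\mathcal R$. We observe $k$ retained studies, with signs $S_i=\mathbb 1\{\widehat\theta_i>0\}$. We keep (B1) and (B2), and replace (B3) by:

**(B3′)** The probability $\pi$ satisfies $\pi(y,t)=\eta^A\pi(-y,t)$ on $\mathcal R$, where $A=\mathbb 1\{y>z_0\sqrt t\}$ and $\eta\in(0,\infty)$ is unknown.

Outside $\mathcal R$, the function $\pi$ is unrestricted. For $\eta'\in[0,\infty]$, with limits taken at the endpoints, put
$$p_{H,\eta'}=\frac{\eta'^Av}{\eta'^Av+\bar v}.$$
The proof of Lemma 1.1 gives $E[S\mid X]=p_{G,\eta}(X)$.

Let $\mathcal H$ be the Hilbert space of functions of $x=(y,t)\in[0,\infty)\times I$ with reproducing kernel $K(x,x')=e^{-|y-y'|-|t-t'|}$. Its squared norm is equivalent to $\int(\chi^2+\chi_y^2+\chi_t^2+\chi_{yt}^2)$. Put
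$$\varepsilon=\frac1{8(t_1+T^2)},\qquad w(x)=e^{\varepsilon y^2},\qquad \psi(x)=w(x)K(x,\cdot).$$
The sample and population discrepancies are
$$\widehat\delta(H,\eta')=\Big\|\frac1k\sum_{i=1}^k\{S_i-p_{H,\eta'}(X_i)\}\psi(X_i)\Big\|,\qquad \delta(H,\eta')=\big\|E[(p_{G,\eta}-p_{H,\eta'})(X)\psi(X)]\big\|.$$
The square of $\widehat\delta$ is an explicit quadratic form in the residuals. Both discrepancies are continuous on the compact set of triples $(H_0,\tau',\eta')$, with the weak topology on $H_0$.

Let $(\widehat H,\widehat\eta)$ minimize $\widehat\delta$, and let $\widehat\mu=\mu_{\widehat H}$. Call a pair *accepted* if
$$\widehat\delta(H,\eta')\le\delta_\alpha:=\frac1k\Big(\sum_iw(X_i)^2\Big)^{1/2}\Big(\frac12+\sqrt{\tfrac12\log(1/\alpha)}\Big).$$
Let $\mathcal C_k$ be the smallest closed interval containing $\mu_H$ for every accepted pair.

**Lemma 1.3** (Sampling error). *The supremum of $\delta$ over all minimizers and accepted pairs is $\mathcal O_p(k^{-1/2})$. This holds uniformly over specifications whose probability of retention is bounded below.*

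*Proof.* A retained study has $|\widehat\theta|\le|\theta^*|+V$, where $V=\sup_{n\ge1/t_1}|W(n)/n|$. By time inversion, $P(V>s)\le2e^{-s^2/(2t_1)}$. Also $|\theta^*|\le M+T|Z_1|$ for an independent standard normal $Z_1$, and
$$(T|Z_1|+V)^2\le(T^2+t_1)(Z_1^2+V^2/t_1).$$
Hence $E[(1+|\widehat\theta|)^2w(X)^2]\le C$, and $\delta_\alpha=\mathcal O_p(k^{-1/2})$.

For $j\in\{0,1\}$, let $p^{(j)}$ be $p_{H,\eta'}$ with $A$ set to $j$. By (1.2), $\partial_y\log L_H$ is bounded, while $\partial_t\log L_H$ and $\partial_y\partial_t\log L_H$ are $\mathcal O(1+|y|)$. Multiplication by $p^{(j)}/(1+y)$ is therefore bounded on $\mathcal H$, uniformly in $(H,\eta')$. With $P_k$ the empirical measure, every $\chi\in\mathcal H$ satisfies
$$(P_k-P)[p_{H,\eta'}w\chi]=\sum_{j=0}^1\Big\langle(P_k-P)[\mathbb 1\{A=j\}(1+y)\psi],\ \frac{p^{(j)}\chi}{1+y}\Big\rangle.$$
The two random vectors on the right, and $(P_k-P)[S\psi]$, have expected squared norm at most $C/k$. Thus $\sup|\widehat\delta-\delta|=\mathcal O_p(k^{-1/2})$. Since $\delta(G,\eta)=0$, the claim follows. □

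**Theorem 1.2** (Coverage). *For every $k$ and $G\in\mathcal G$, under (B1), (B2) and (B3′), $P(\mu\in\mathcal C_k)\ge1-\alpha$.*

*Proof.* Condition on $X_1,\dots,X_k$. The signs are independent, so $E[k^2\widehat\delta(G,\eta)^2]\le\sum_iw(X_i)^2/4$. Changing $S_i$ changes $k\widehat\delta(G,\eta)$ by at most $w(X_i)$. By the bounded-differences inequality, $(G,\eta)$ is accepted with probability at least $1-\alpha$. □

Because the proof is conditional, coverage survives an adversary who sees all the $X_i$, but not the signs, and removes any subset of studies.

The criterion is an integrated conditional moment statistic in the sense of Bierens (1982). Chen et al. (2025) also obtain finite-sample intervals under publication bias by inverting a goodness-of-fit test. They discard the signs and model the magnitudes, which requires a constant publication probability on the region analyzed.

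### 1.3. Root-$k$ convergence of the corrected estimate

Theorem 1.1 uses analytic continuation, which does not by itself give a parametric rate. The proof of that rate has three parts. Lemma 1.4 allows division by an analytic function that may have zeros. Lemma 1.5 bounds the error at one variance by the discrepancy and the error at a slightly smaller variance. Lemma 1.6 iterates this bound until it becomes linear in the discrepancy. The iteration is borrowed from observability estimates for the heat equation (Lebeau & Robbiano, 1995; Phung & Wang, 2013).

We add one assumption:

**(B4)** For some $y_0>z_0\sqrt{t_1}$ and some nondegenerate interval $I_0\subset I$, the law of $X$ is at least $c\,(u+\bar u)\,dy\,dt$ on $[y_0,\infty)\times I_0$.

For example, let $\mathcal R$ contain this half-strip. Then (B4) holds if a positive fraction of studies have fixed sizes, with a variance density bounded below on $I_0$ and a publication probability bounded below for $|\widehat\theta|\ge y_0$. Nonsignificant studies need never be published.

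**Lemma 1.4** (Division). *Let $\kappa$ be entire, with $|\kappa(y)|\le Ce^{C|y|}$ and $\max_{|y|\le1}|\kappa|\ge c$. There is $C'=C'(c,C)$ such that, for every entire $q$ and real $x$,*
$$|q(x)|\le e^{C'(1+|x|)^{3/2}}\max_{|y-x|\le2}|\kappa(y)q(y)|.$$

*Proof.* We use Cartan's theorem (Levin, 1964, Chapter I, Theorem 11). If $f$ is entire, $f(0)=1$ and $0<b<1$, then
$$\log|f(y)|\ge-\Big(2+\log\frac{3e}{2b}\Big)\log\max_{|y'|\le2es}|f(y')|$$
for $|y|\le s$, outside discs whose radii sum to at most $4bs$.

Translate $\kappa$ to a point where it attains its maximum modulus on the unit disc, and normalize. Take $s=|x|+3$ and $b=1/(16s)$. The exceptional diameters sum to at most $1/2$, so some circle about $x$ with radius in $[1,2]$ avoids the discs. On that circle, $\log|\kappa|\ge-Cs\log s$. Apply the maximum principle to $q$. □

Fix the true specification and a candidate $(H,\eta')$. Write $\delta=\delta(H,\eta')$ and $\lambda=\eta'/\eta$. Let
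$$\rho=\begin{cases}v-u,&G\text{ not symmetric about zero},\\ (v-\bar v)/2,&G\text{ symmetric about zero}.\end{cases}$$
In both cases $\rho$ solves the heat equation, $\int\rho\,dy=0$ and $\int y\rho\,dy=\mu_H-\mu$. We measure the error by
$$\mathcal N(t)=\delta+|\lambda-1|+\int(1+|y|)\,|\rho(y,t)|\,dy.$$
Call the candidate *near* if $|\lambda-1|\le1/2$ and $\tau'^2\le\tau^2+\varepsilon t_0^2$.

**Lemma 1.5** (One-step inequality). *Under (B4), there are $C$ and $\gamma\in(0,1)$ such that, for all near candidates and all $h\in(0,1]$ with $[t-2h,t+h]\subset I_0$,*
$$\mathcal N(t)\le e^{C/h}\,\delta^\gamma\,\mathcal N(t-2h)^{1-\gamma}.$$

*Proof.* Constants below do not depend on the candidate, $t$, $h$ or the spatial variable. Write $\mathcal N=\mathcal N(t-2h)$. Call a function *small* on a set if its modulus there is at most
$$\exp\{C/h-c(\operatorname{Re}y)^2\}\,\delta^\gamma\mathcal N^{1-\gamma}$$
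for some $\gamma\in(0,1)$. Since $\delta\le\mathcal N$, we may always decrease $\gamma$. On a horizontal strip, smallness is preserved by sums and by multiplication by factors bounded by $\exp\{C(1+|y|)^{3/2}\}$.

Define the following entire functions of $y$:
$$\Delta=\rho\bar L-\bar\rho L,\qquad \Gamma=\lambda v\bar L-\bar vL=(\lambda-1)v\bar L+\Delta.$$
For $|t'-t|\le h$, the function $\rho(\cdot,t')$ is the convolution of $\rho(\cdot,t-2h)$ with a normal density of variance between $h$ and $3h$. On the strip $|\operatorname{Im}y|\le y_0+10$, $L$ and its derivatives are $\mathcal O(e^{C|y|})$, and $v$ and its derivatives are $\mathcal O(e^{-c(\operatorname{Re}y)^2})$. On this strip, therefore, $\Gamma$, $\Delta$ and their derivatives of order at most two are bounded by
$$e^{C/h+C|y|}\,\mathcal N.\tag{1.3}$$

*Step 1: $\Gamma$ is small for real $y\ge y_0+2$ and $|t'-t|\le h/2$.* On the half-strip in (B4),
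$$p_{H,\eta'}-p_{G,\eta}=\frac{\eta\,\Gamma}{(\eta L+\bar L)(\eta'v+\bar v)}.$$
Nearness gives $\eta'v+\bar v\le C\varphi_{t'+\tau^2}(y)\,e^{3\varepsilon y^2/4}$.

For $x\ge y_0+2$, let $\mathcal B=\{|y-x|\le1,\ |t'-t|\le h/2\}$. Take a smooth cutoff $\zeta\ge0$ equal to 1 on $\mathcal B$ and supported on the concentric box twice as large, obtained by rescaling a fixed cutoff. Test the discrepancy against $\zeta\Gamma\in\mathcal H$. By (B4) and (1.3),
$$c\int_{\mathcal B}\Gamma^2e^{\varepsilon y^2/4}\le E[(p_{H,\eta'}-p_{G,\eta})w\zeta\Gamma]\le\delta\|\zeta\Gamma\|\le e^{C/h+Cx}\,\delta\mathcal N.$$
Let $m=\max_{\mathcal B}|\Gamma|$, and let $m'\ge m$ be the bound (1.3) on $\mathcal B$. Then $|\Gamma|\ge m/2$ on a subset of $\mathcal B$ of area at least $ch(m/m')^2$. Hence
$$m^4\le Ch^{-1}m'^2\int_{\mathcal B}\Gamma^2\le e^{C/h-cx^2}\,\delta\mathcal N^3.$$

*Step 2: control of $\lambda$ and $\Delta$.* We use the two-constants theorem (Ransford, 1995). If a holomorphic function is bounded by $m'$ on a disc and by $m\le m'$ on a segment inside it, then it is bounded by $m^\beta m'^{1-\beta}$ on any smaller concentric disc. The exponent $\beta>0$ depends only on the geometry.

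For each $x\ge0$, apply this to $\Gamma(\cdot,t')$ on the disc $|y-x|\le y_0+10$, with the segment $[x+y_0+2,\,x+y_0+3]$. The geometry is the same for every $x$. By Step 1 and (1.3), $\Gamma$ is small for $\operatorname{Re}y\ge0$, $|\operatorname{Im}y|\le4$ and $|t'-t|\le h/2$.

Since $\Delta$ is odd, $\Gamma(0,t)=(\lambda-1)v(0,t)L(0,t)$. Also $v(0,t)L(0,t)\ge c$, so
$$|\lambda-1|\le e^{C/h}\delta^\gamma\mathcal N^{1-\gamma}.\tag{1.4}$$
Thus $(\lambda-1)v\bar L$ is small. By subtraction and oddness, $\Delta$ is small throughout $|\operatorname{Im}y|\le4$, $|t'-t|\le h/2$.

If $G$ is symmetric, then $\rho=\Delta/(2L)$ is small on the real line, because $L\ge ce^{-C|y|}$ there. With (1.4), this proves the lemma in that case. Assume from now on that $G$ is not symmetric.

*Step 3: inversion of the reflection.* By Cauchy's estimates, $\Delta_y$ and $\Delta_{yy}$ are small on $|\operatorname{Im}y|\le3$ at variance $t$. So is $\Delta_t$. Indeed, if $|\Delta|\le m$ and $|\Delta_{tt}|\le m'$ for $|t'-t|\le h/2$, with $m\le m'$, then Taylor's formula with step $(h/2)\sqrt{m/m'}$ gives $|\Delta_t|\le5\sqrt{mm'}/h$.

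Define two more entire functions:
$$\kappa=L_y\bar L-L\bar L_y,\qquad q=L\rho_y-L_y\rho+\frac{yL\rho}{t+\tau^2}.$$
On the real line, $R_y=-\kappa/L^2$, $u(\rho/u)_y=q/L$ and $\rho R-\bar\rho=\Delta/L$. Multiplying Lemma 1.2 by $L^3$ gives
$$\kappa q=L^2\left(\Delta_t-\tfrac12\Delta_{yy}\right)+LL_y\Delta_y-\left(LL_t-\tfrac12LL_{yy}+L_y^2\right)\Delta.$$
Both sides are entire, so $\kappa q$ is small on $|\operatorname{Im}y|\le3$.

If $\kappa(\cdot,t)$ vanished identically, then $L=\bar L$ and $G$ would be symmetric. By continuity and compactness, $\max_{|y|\le1}|\kappa(y,t)|\ge c$ for all $t\in I$. Lemma 1.4 shows that $q$ is small on the real line.

*Step 4: integration.* At variance $t$, with $r_0=\rho(0)/u(0)$,
$$\rho(x)-r_0u(x)=\int_0^x\frac{u(x)}{u(y)}\,\frac{q(y)}{L(y)}\,dy.$$
Because $\partial_y\log L$ is bounded, $u(x)/u(y)\le Ce^{-c(x-y)^2}$ for $y$ between 0 and $x$. So $\rho-r_0u$ is small. Its integral is $-r_0$, so $r_0u$ is small too. Therefore $\rho$ is small, which with (1.4) completes the proof. □

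**Lemma 1.6** (Linear stability). *Assume (B4), and suppose that $G$ is not symmetric about zero or that $\tau=T$. There are $\delta_0>0$ and $C$ such that every candidate with $\delta\le\delta_0$ satisfies*
$$|\mu_H-\mu|+|\eta'-\eta|+\int|\rho(y,t_1)|\,dy\le C\delta.$$

*Proof.* We first show that candidates with sufficiently small $\delta$ are near. Otherwise, a sequence of candidates that are not near converges to a triple with $\delta=0$. For that triple, $p_{H,\eta'}=p_{G,\eta}$ almost everywhere on the half-strip, so $0<\eta'<\infty$. The proof of Theorem 1.1 gives $v/\bar v=u/\bar u$, hence $\eta'=\eta$. If $G$ is not symmetric, it also gives $H=G$, and comparing tails gives $\tau'=\tau$. If $\tau=T$, the condition on $\tau'$ holds for all candidates. In either case the sequence is eventually near, a contradiction.

Now fix a near candidate. Let $s_0$ be the midpoint of $I_0$, and put
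$$h_n=h_0(1-\gamma/2)^n,\qquad s_{n+1}=s_n-2h_n.$$
Choose $h_0$ so small that Lemma 1.5 applies at every step. If $\delta=0$, that lemma gives $\mathcal N(s_0)=0$. Otherwise, the bounded sequence $a_n=\log\{\mathcal N(s_n)/\delta\}$ satisfies $a_n\le C/h_n+(1-\gamma)a_{n+1}$. Hence
$$a_0\le\frac C{h_0}\sum_{n\ge0}\Big(\frac{1-\gamma}{1-\gamma/2}\Big)^n<\infty.$$
This bound does not depend on the candidate, so $\mathcal N(s_0)\le C\delta$. Finally, $\int|\rho(y,t)|\,dy$ is nonincreasing in $t$. □

**Theorem 1.3** (Parametric rate). *Let $G\in\mathcal G$, and assume (B1), (B2), (B3′) and (B4). Suppose that $G$ is not symmetric about zero, as is the case whenever $\mu\neq0$. Then*
$$|\widehat\mu-\mu|+|\widehat\eta-\eta|+\operatorname{length}(\mathcal C_k)=\mathcal O_p(k^{-1/2}).$$
*The heat flow of $\widehat H$ also estimates the selection-free density $u(\cdot,t_1)$ at this rate in $L^1$. The display remains true for symmetric $G$ with $\tau=T$, and so for every $G\in\mathcal G$ when $T=0$.*

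*Proof.* Apply Lemma 1.6 to the minimizers and accepted pairs, whose discrepancies are bounded by Lemma 1.3. □

The selection probabilities and stopping rules in (B2) need no smoothness and are never estimated.

### 1.4. The worst-case rate

The constant in Theorem 1.3 depends on $G$. We now find the best uniform rate. Lemma 1.7 gives the upper bound, and Lemma 1.8 constructs the perturbations for the lower bound. The construction uses moment matching, a standard device (e.g., Cai & Low, 2011).

Fix a nondegenerate rectangle $\mathcal Q=[y_1,y_2]\times I\subset\mathcal R$ of nonsignificant results. Let $\mathcal M(g)$ contain all specifications with $G\in\mathcal G$ that satisfy (B1), (B2), (B3′) and
$$P(\text{retained},\,X\in\cdot\,)\ge g\,dy\,dt\quad\text{on }\mathcal Q.$$
Assumption (B4) is not imposed. Put $\Lambda_k=\exp(\log k/\log\log k)$.

**Lemma 1.7** (Uniform stability). *For large $k$, uniformly over $\mathcal M(g)$ and all candidates, $|\mu_H-\mu|\le(\delta+1/k)\Lambda_k^C$.*

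*Proof.* Let $\Gamma=L_H\bar L-\bar L_HL$. On $\mathcal Q$, the difference $p_{H,\eta'}-p_{G,\eta}$ equals $\Gamma$ times a factor between $c$ and $C$. By (1.2), $\Gamma$ is holomorphic for $y\in\mathbb C$ and $t$ in the Riemann sphere minus $\{-\tau^2,-\tau'^2\}$. As $t\to\infty$,
$$\Gamma(y,t)=2y(\mu_H-\mu)/t+\mathcal O(t^{-2}).\tag{1.5}$$

Take a smaller concentric rectangle $\mathcal Q'=J'\times I'$. Put $m=\max(1/k,\max_{\mathcal Q'}|\Gamma|)$ and $r=(\log k)^{-1/2}$. If $|y|\le1/r$ and $t$ is at distance at least $r$ from both singularities, then (1.2) gives $\log(|\Gamma|/m)\le C\log k$.

Let $\mathfrak g(t)$ be the sum of the Green's functions of the complement of $I'$ in the sphere, with poles at the two singularities. Within distance $r$ of either pole, $\mathfrak g\ge\log(1/r)-C$. On $\mathcal K=\{t:\operatorname{dist}(t,[-T^2,0])\ge t_0/2\}\cup\{\infty\}$, $\mathfrak g\le C$. For $y\in J'$ and $t\in\mathcal K$, the maximum principle therefore gives
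$$\log\frac{|\Gamma(y,t)|}m\le\frac{C\,\mathfrak g(t)\log k}{\log(1/r)-C}\le C\log\Lambda_k.$$
Repeat this argument in $y$ on the disc $|y|\le1/r$, using the Green's function of the complement of $J'$ with pole at infinity. It gives $|\Gamma|\le m\Lambda_k^C$ for $|y|\le y_2+1$ and $t\in\mathcal K$. By Cauchy's estimates and (1.5), a bound of the same form holds for $|\mu_H-\mu|$ and for the first and second derivatives of $\Gamma$ on $\mathcal Q$.

If $m=1/k$, we are done. Otherwise the gradient bound gives $\int_{\mathcal Q'}\Gamma^2\ge m^2\Lambda_k^{-C}$. Test the discrepancy against $\zeta\Gamma$, where $\zeta\ge0$ is a fixed cutoff supported in $\mathcal Q$ and equal to 1 on $\mathcal Q'$. This gives $\int_{\mathcal Q'}\Gamma^2\le\delta m\Lambda_k^C$. Hence $m\le\delta\Lambda_k^C$. □

For the lower bound, fix $t_*\in(0,t_0)$. For large $\ell$ and $t\ge t_0$, set
$$a^\circ(y,t)=\varphi_{t-t_*}(y-\ell)-\varphi_{t-t_*}(y+\ell),\qquad b^\circ(y,t)=\varphi_{t-t_*}(y).$$
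Let $\|f\|_t=\{\int(f/\varphi_t)^4\varphi_t\,dy\}^{1/4}$. By Jensen's inequality, this norm is nonincreasing along a heat flow.

**Lemma 1.8** (Approximation with bounded effects). *For each $C_1$ there is $C_0\ge1$ with the following property. For large $\ell$ and $n=\lceil C_0\ell^2\rceil$, there are an odd function $f_a$ and an even function $f_b$ on $[-M,M]$, both bounded by $n^n$, whose heat flows $a$ and $b$ satisfy*
$$\|a-a^\circ\|_{t_0}+\|b-b^\circ\|_{t_0}\le e^{-C_1\ell^2}.$$

*Proof.* The ratio $\varphi_{t_0-t_*}(y-\ell)/\varphi_{t_0}(y)$ is a Gaussian bump of fixed width and height at most $e^{C\ell^2}$, centered at some $y_\ell=\mathcal O(\ell)$. For $x\ge0$ and $0<s<1$, the Laguerre polynomials satisfy (Szegő, 1975)
$$e^{-xs/(1-s)}=(1-s)\sum_js^j\mathrm{Lag}_j(x),\qquad|\mathrm{Lag}_j(x)|\le e^{x/2}.$$
Take $x=(y-y_\ell)^2/(16t_0)$, choose $s$ to match the width, and truncate at $j\le n/2$. This gives a polynomial $P$ of degree at most $n$ with
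$$\|P\varphi_{t_0}-\varphi_{t_0-t_*}(\cdot-\ell)\|_{t_0}\le e^{C\ell^2}s^{n/2}.$$

Expand in Hermite polynomials: $P=\sum_{j\le n}m_jt_0^{-j/2}\mathrm{He}_j(y/\sqrt{t_0})/j!$. Parseval's identity gives $|m_j|\le C^nn^{n/2}$. Let $f$ be the polynomial of degree at most $2n$ on $[-M,M]$ whose moments of orders $0,\dots,2n$ are $m_0,\dots,m_n,0,\dots,0$. The Legendre polynomials of these degrees have coefficients bounded by $C^n$, so $\|f\|_\infty\le C^nn^{n/2}$.

The heat flow of $f$, divided by $\varphi_{t_0}$, is the same Hermite series with all the moments of $f$ as coefficients. By hypercontractivity (Janson, 1997), the Gaussian $L^4$ norm of $\mathrm{He}_j$ is at most $3^{j/2}\sqrt{j!}$. The distance from this flow to $P\varphi_{t_0}$ is thus at most
$$C^nn^{n/2}\sum_{j>2n}C^j/\sqrt{j!}\le C^nn^{-n/2}.$$
Take $C_0$ large and $f_a=f-\bar f$. The same construction centered at zero, with the same $n$, gives $f_b$. □

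**Theorem 1.4** (Minimax rate).

*(a) For each $g>0$ there is $C$ such that, with probability tending to one uniformly over $\mathcal M(g)$,*
$$|\widehat\mu-\mu|+\operatorname{length}(\mathcal C_k)\le k^{-1/2}\Lambda_k^C.$$

*(b) For small enough $g$ there is $c>0$ such that, for large $k$, every estimator $\widetilde\mu$ based on the $k$ estimates and standard errors satisfies*
$$\sup_{\mathcal M(g)}P\big(|\widetilde\mu-\mu|\ge k^{-1/2}\Lambda_k^c\big)\ge1/3.$$

*(c) If $t_1<3t_0$ and $\mathcal R=(0,\infty)\times I$, then (b) holds even when sample sizes are fixed, $\eta=1$, and every result is published with probability at least $1/2$.*

*Proof.* Part (a) follows from Lemmas 1.3 and 1.7.

For (b) and (c), let $G_*$ be uniform on $[-M,M]$. By symmetry, its heat flow satisfies $u_*\ge c\varphi_t$ for $t\in I$. For $\xi>0$ with $\xi n^n\to0$, put
$$G=G_*+\xi f_a\,d\theta,\qquad H=\Big(1-\xi\int f_b\Big)G+\xi f_b\,d\theta.$$
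Both are probability distributions on $[-M,M]$, with densities uniformly $(1+o(1))/(2M)$. Since $\int f_b=1+o(1)$ and $\int\theta f_a\,d\theta=2\ell+o(1)$, we have $\mu-\mu_H\ge2\xi^2$ for large $\ell$. Moreover,
$$v\bar u-\bar vu=-2\xi^2ab.$$

Take fixed sample sizes, $\sigma^2$ uniform on $I$, and $\eta=1$. Publish only when $X\in\mathcal W$, where $\mathcal W=\mathcal Q$ for (b) and $\mathcal W=(0,\infty)\times I$ for (c). On $\mathcal W$, use publication probability $3/4$ under $H$ and $(3/4)(v+\bar v)/(u+\bar u)$ under $G$.

The two laws of $X$ then coincide, with density at most $Cu_*$. Both sign probabilities lie in $[1/3,2/3]$, and they differ by at most $C\xi^2|ab|/u_*^2$. So the divergence for one study satisfies
$$\chi^2\le C\xi^4\int_{\mathcal W}\frac{a^2b^2}{\varphi_t^3}\,dy\,dt.$$
By Hölder's inequality and Lemma 1.8 with $C_1$ large,
$$\int\frac{(ab-a^\circ b^\circ)^2}{\varphi_t^3}\,dy\le\big(\|a-a^\circ\|_t\|b\|_t+\|a^\circ\|_t\|b-b^\circ\|_t\big)^2\le e^{-\ell^2}.$$

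For (b), $|a^\circ|\le Ce^{-c\ell^2}$ on $\mathcal Q$. For (c), choose $t_*>t_1/3$. Then $1/(t-t_*)-3/(2t)\ge c$ on $I$, so for $y>0$,
$$(a^\circ b^\circ)^2/\varphi_t^3\le C\exp\{-c(y-\ell)^2-cy^2\}.$$
In both cases, $\chi^2\le C\xi^4e^{-c_1\ell^2}$ for some $c_1>0$.

Choose $\ell$ so that $n=\lfloor\log k/(16\log\log k)\rfloor$, and set $\xi^4=k^{-1}e^{c_1\ell^2/2}$. Then $\xi n^n\to0$ and $k\chi^2\to0$, so the total variation distance between the two samples tends to zero. The means differ by at least $2\xi^2\ge2k^{-1/2}\Lambda_k^c$. The two-point testing bound completes the proof. □

Part (c) shows that Theorem 1.3 cannot in general be made uniform in $G$, even under mild selection. In part (a), $\mathcal R$ may contain only nonsignificant results. The worst-case analysis of Mathur & VanderWeele (2020) and Mathur (2024) likewise drops the affirmative studies, and obtains a deliberately conservative estimate. Here the nonsignificant studies give a consistent one, with error $k^{-1/2+o(1)}$.

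### 1.5. Two conditions that cannot be dropped

Theorem 1.1 uses a continuum of standard errors. It also uses independence, whereas Mathur & VanderWeele (2020) assume only that the estimates are mean-independent of their standard errors. One construction shows why both conditions are needed.

**Lemma 1.9** (Failures of identification). *Let sample sizes be fixed and selection be sign-blind, with all publication probabilities arbitrarily close to 1. Among unrestricted effect distributions, the mean is not identified if either:*

*(a) the variances take finitely many rational values; or*

*(b) the variances range over $I$, and only $E[\theta^*\mid\sigma^*]=E[\theta^*]$ is assumed.*

*Proof.* Let $G=N(\mu,1)$ and $H(d\theta)=\{1-a\sin(\omega(\theta-\mu))\}G(d\theta)$, with $0<a<1$. Then $\mu_H=\mu-a\omega e^{-\omega^2/2}$ and
$$\frac vu=1-a\exp\Big\{-\frac{\omega^2t}{2(1+t)}\Big\}\sin\frac{\omega(y-\mu)}{1+t}.$$
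This ratio is even in $y$ whenever $\omega\mu/(1+t)$ is an odd multiple of $\pi/2$. In that case, publishing from $G$ with the sign-blind probability $v/\{(1+a)u\}$ reproduces the unselected law under $H$.

For (a), rescale so that the variances $s_1,\dots,s_J$ are even integers, and take $\omega=1$ and $\mu=(\pi/2)\prod_j(1+s_j)$.

For (b), take $\mu=1$. At variance $t$, use $\omega_t=\pi(1+t)/2$ and $a_t=a_0e^{\omega_t^2/2}/\omega_t$, with $a_0$ small, and normalize the publication probability by $1+\max_ta_t$. Every conditional mean under $H$ equals $1-a_0$. □

## 2. Scope of the results

The results assume independent studies, normal sampling errors with correctly reported information, and a direction of effect defined before the data are seen. They cover sign-blind optional stopping. They do not cover redrawing or manipulating estimates, which Cai et al. (2026) treat under a normality assumption and step-function selection.

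The interval is valid for every $k$, but it may be wide when there are few studies or when nearly all estimates share a sign. We have not studied its numerical performance or the computation of the minimizer. The constants in the two exponents of Theorem 1.4 are not matched. We also do not know whether a uniform $k^{-1/2}$ rate is possible when $t_1\ge3t_0$ and all publication probabilities are bounded below.
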